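# $L^r$-type depths determine the distribution of fuzzy random variables and random convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A depth function replaces a distribution by a center-outward ordering. We show that, for the $L^r$-type depths of fuzzy data with $1<r<\infty$, nothing is lost in this replacement. If two fuzzy random variables have different distributions, then every ball of fuzzy sets contains two elements which they rank in opposite order. This holds even on a bounded scale, where the fuzzy sets form a compact class. It also holds for random convex sets in dimension at least three and, for $r=2$, exactly in dimension at least two. The cause is metric entropy rather than infinite dimension: different distributions can give the same depth to every element of a ball of sufficiently smooth fuzzy numbers. We also construct an affine invariant $L^r$-type depth which is semilinear and geometric, and whose ordering determines the distribution.

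## 1. Introduction

Parametric models for fuzzy data are scarce, and statistical depth has been proposed as a nonparametric substitute [7]. A basic question is how much of a distribution its depth retains. There are three reasons to expect a large loss.

- (a) Depths which inspect the support function one argument at a time only see its univariate marginals.
- (b) Depth-based methods usually discard the depth values and keep their order.
- (c) Depth is evaluated only at fuzzy sets. These form a cone with empty interior in $L^r$, and a compact set when the scale of measurement is bounded.

In $\mathbb R^p$, zonoid depth determines the distribution [14] and halfspace depth does not [20]. No depth in the sense of Zuo and Serfling [28] does so through its ordering alone, because all spherical distributions with a common center have concentric spherical contours. For random convex sets, even the analog of the lift zonoid identifies only the univariate marginals of the support function [3].

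González-De La Fuente, Nieto-Reyes and Terán [8] introduced projection depth and several $L^r$-type depths for fuzzy data; see also Sinova [25]. The basic one is
$$D_r(A;\mathcal X)=\big(1+\mathrm E[\rho_r(A,\mathcal X)]\big)^{-1},$$
where $\rho_r$ is the $L^r$ distance between support functions. They studied which axioms of [7] these depths satisfy, found that affine invariance fails, and stressed their use as ranking devices. Later work treats continuity and consistency of the fuzzy Tukey depth [9].

We prove that, for $1<r<\infty$, **the ordering induced by $D_r$ on an arbitrarily small ball of fuzzy sets determines the distribution of $\mathcal X$**. This settles the characterization problem for every depth in [8].

The closest earlier results concern the potential $a\mapsto\int\|a-x\|^\sigma d\mu(x)$. Gorin and Koldobsky [10] and Linde [17] proved that its values on a whole infinite-dimensional $L^r$ space determine $\mu$ when $\sigma/r$ is not an integer. For $1<r\le2$, strong negative type [19] shows that the values on a set suffice to distinguish distributions carried by that set. Local rigidity on balls of a Hilbert space has an antecedent in Lévy's determinism of Brownian motion with a Hilbert parameter [16]. Our results use only the order of the values, on a small piece of a compact class, and allow every $r\in(1,\infty)$.

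The proof turns derivatives of the mean distance at a point into moments of the distribution inverted about that point. This use of inversion goes back to M. Riesz [21]. The moment problem is determinate if the ball of radius $\varepsilon$ around the point has mass about $e^{-1/\varepsilon}$. Fuzzy numbers on a bounded scale and convex bodies in $\mathbb R^3$ have $\varepsilon$-entropy of order $1/\varepsilon$ [1, 2], which is barely enough for such points to exist. Planar convex bodies have entropy of order $\varepsilon^{-1/2}$. For them we use the positivity of the length measure to move the moment problem to a half-line, where the threshold is $e^{-1/\sqrt\varepsilon}$.

Section 2 fixes the notation. Section 3 states the characterization theorems, and Section 4 introduces the affine invariant depth. Section 5 contains two examples. The proofs are in Section 6, and Section 7 lists what remains open.

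## 2. Notation and preliminaries

### 2.1. Fuzzy sets

Let $\mathcal F_c(\mathbb R^p)$ be the class of functions $A:\mathbb R^p\to[0,1]$ whose levels $A_\alpha=\{A\ge\alpha\}$, $0<\alpha\le 1$, and $A_0=\operatorname{clo}\{A>0\}$ are non-empty, compact and convex. Compact convex sets are identified with their indicators and called *crisp*. Sums and linear images are taken levelwise. The support function $s_A(u,\alpha)=\sup_{x\in A_\alpha}\langle u,x\rangle$ satisfies
$$s_{MA+B}(u,\alpha)=s_A(M^Tu,\alpha)+s_B(u,\alpha).\tag{1}$$

Throughout, $K\subseteq\mathbb R^p$ is a convex set with non-empty interior. It plays the role of the scale of measurement and may be bounded. We write $\mathcal F_c(K)=\{A:A_0\subseteq K\}$, and $\mathcal K_c(K)$ for its crisp elements.

### 2.2. Metrics between fuzzy sets

Give $\mathbb S^{p-1}\times[0,1]$ the uniform probability measure. Let $\operatorname{mid}f$ and $\operatorname{spr}f$ be the odd and even parts of $f(u,\alpha)$ in $u$. With $f=s_A-s_B$, set [4, 8, 26]
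$$\rho_r(A,B)=\|f\|_r,\qquad d_{r,\theta}(A,B)=\big(\|\operatorname{mid}f\|_r^r+\theta\|\operatorname{spr}f\|_r^r\big)^{1/r},\qquad d_\infty(A,B)=\sup|f|.$$
A *ball* of a class $\mathcal J$ is a set $\{B\in\mathcal J:d_\infty(A,B)<\varepsilon\}$ with $A\in\mathcal J$ and $\varepsilon>0$. Every non-empty $\rho_r$-open subset of $\mathcal J$ contains a ball.

### 2.3. Fuzzy random variables

A fuzzy random variable is a map $\mathcal X$ into $\mathcal F_c(\mathbb R^p)$ whose levels are random compact sets. The corresponding $\sigma$-algebra is the Borel $\sigma$-algebra of $\rho_r$ [15]. Hence the distribution of $\mathcal X$ can be identified with that of $s_{\mathcal X}$ in $L^r$.

We write $\mathcal X\in L^1[\mathcal F_c(\mathbb R^p)]$ if $\mathrm E\max_{x\in\mathcal X_0}\|x\|<\infty$, and $\mathcal X\in L^1[\mathcal K_c(\mathbb R^p)]$ if moreover its values are crisp. We call $\mathcal X$ *functionally symmetric* about $A$ if $s_{\mathcal X}-s_A$ and $s_A-s_{\mathcal X}$ have the same distribution.

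### 2.4. Depth functions

A depth based on a class $\mathcal J$ of fuzzy sets and a class $\mathcal H$ of fuzzy random variables is a map $D:\mathcal J\times\mathcal H\to[0,\infty)$. In the following properties from [7], $A$ is any maximizer of $D(\cdot;\mathcal X)$.

- **P1.** $D(MB+C;M\mathcal X+C)=D(B;\mathcal X)$ for every regular matrix $M$.
- **P2.** A center of symmetry of $\mathcal X$ maximizes $D(\cdot;\mathcal X)$.
- **P3a.** $D((1-t)A+tB;\mathcal X)\ge D(B;\mathcal X)$ for $t\in[0,1]$.
- **P3b.** $D(B;\mathcal X)\ge D(C;\mathcal X)$ if $d(A,C)=d(A,B)+d(B,C)$.
- **P4a.** $D(A+tB;\mathcal X)\to0$ as $t\to\infty$, for $B\ne \mathrm I_{\{0\}}$.
- **P4b.** $D(A_n;\mathcal X)\to0$ if $d(A_n,A)\to\infty$.

The depth is *semilinear* if it satisfies P1, P2, P3a and P4a. It is *geometric* for the metric $d$ if it satisfies P1, P2, P3b and P4b.

Besides $D_r$, the depths of [8] are the following.

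- The location depth $D_r^\theta(A;\mathcal X)=(1+\mathrm E[d_{r,\theta}(A,\mathcal X)])^{-1}$, for $\theta\ge0$.
- The raised depths $RD_r$ and $RD_r^\theta$, in which the distance is replaced by its $r$-th power.
- The projection depth $D_{FP}$, built from the medians and median absolute deviations of the variables $s_{\mathcal X}(u,\alpha)$.

## 3. Characterization by $L^r$-type depths

### 3.1. Fuzzy random variables

**Definition 3.1.** A depth based on $\mathcal J$ and $\mathcal H$ *separates distributions locally* if, whenever $\mathcal X,\mathcal Y\in\mathcal H$ have different distributions, every ball of $\mathcal J$ contains $B,C$ with
$$D(B;\mathcal X)>D(C;\mathcal X)\quad\text{and}\quad D(B;\mathcal Y)<D(C;\mathcal Y).$$

**Theorem 3.2.** *Let $p\ge1$, $r\in(1,\infty)$ and $\theta>0$. Then $D_r$ and $D_r^\theta$, based on $\mathcal F_c(K)$ and $L^1[\mathcal F_c(\mathbb R^p)]$, separate distributions locally.*

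The only assumption on the distributions is the integrability used to define the depth. They need not be carried by $\mathcal F_c(K)$, and their supports may contain all of it. Together with Example 5.1, this gives a complete classification.

**Corollary 3.3.** *Among $D_{FP}$, $D_r$, $RD_r$, $D_r^\theta$ and $RD_r^\theta$, with $1\le r<\infty$ and $\theta\ge0$, the depths that determine the distribution are exactly $D_r$ and $D_r^\theta$ with $r>1$ and $\theta>0$.*

Both depths are $\rho_r$-continuous, so the pairs $(B,C)$ in Definition 3.1 form an open set. This has a direct consequence for the depth-versus-depth plot of [18].

**Corollary 3.4.** *Let $D$ be as in Theorem 3.2. Let $\mathcal Z,\mathcal Z'$ be independent, with a common distribution whose $\rho_r$-support contains a ball of $\mathcal F_c(K)$. Then $\mathcal X$ and $\mathcal Y$ are identically distributed if and only if*
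$$\mathbb P\big\{[D(\mathcal Z;\mathcal X)-D(\mathcal Z';\mathcal X)]\,[D(\mathcal Z;\mathcal Y)-D(\mathcal Z';\mathcal Y)]<0\big\}=0.$$

### 3.2. Random convex sets

For set-valued data it is natural to rank only crisp sets. The answer then depends on the dimension.

**Theorem 3.5.** *Let $\theta>0$, and base $D_r$ and $D_r^\theta$ on $\mathcal K_c(K)$ and $L^1[\mathcal K_c(\mathbb R^p)]$.*

*(i) If $p\ge3$, they separate distributions locally for every $r\in(1,\infty)$.*

*(ii) If $r=2$, they separate distributions locally if and only if $p\ge2$.*

### 3.3. Infinite dimension is not enough

One might expect these theorems to hold on every convex class whose affine hull is dense in $L^r$. That is false. Let $A^\circ$ be the trapezoidal fuzzy number with levels $[\alpha-2,2-\alpha]$, and let
$$\mathcal J_{s,\eta}=\{A\in\mathcal F_c(\mathbb R):\|s_A-s_{A^\circ}\|_{C^s}\le\eta\}.$$

**Theorem 3.6.** *For every sufficiently large integer $s$, there are $\eta>0$ and bounded fuzzy random variables $\mathcal X,\mathcal Y$ with different distributions such that*
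$$D_2(A;\mathcal X)=D_2(A;\mathcal Y)\quad\text{for all }A\in\mathcal J_{s,\eta}.$$
*For $s=1$ no such $\eta,\mathcal X,\mathcal Y$ exist.*

## 4. An affine invariant $L^r$-type depth and its properties

### 4.1. Definition

Zuo and Serfling [28] made the multivariate $L^2$-depth affine invariant by means of the covariance matrix. We standardize each direction separately, as projection depth does, and also adapt the measure on the directions. For $u\in\mathbb R^p$, put
$$\sigma_{\mathcal X}(u)=\sum_{\pm}\int_0^1\mathrm E\big|s_{\mathcal X}(\pm u,\alpha)-\mathrm E s_{\mathcal X}(\pm u,\alpha)\big|\,d\alpha .$$
This function is continuous and positively homogeneous.

Let $\mathcal H_+$ consist of those $\mathcal X\in L^1[\mathcal F_c(\mathbb R^p)]$ with $\sigma_{\mathcal X}(u)>0$ for all $u\neq0$. Equivalently, no one-dimensional projection of $\mathcal X$ is almost surely constant. For such $\mathcal X$, let $\Sigma_{\mathcal X}=\{u:\sigma_{\mathcal X}(u)\le1\}$. For $f$ positively homogeneous in $u$, let
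$$\|f\|_{\mathcal X}^r=\frac1{\operatorname{vol}\Sigma_{\mathcal X}}\int_{\Sigma_{\mathcal X}}\int_0^1\Big(\frac{|f(u,\alpha)|}{\sigma_{\mathcal X}(u)}\Big)^r d\alpha\,du .$$

**Definition 4.1.** The *affine $r$-depth* of $A$ with respect to $\mathcal X\in\mathcal H_+$ is
$$AD_r(A;\mathcal X)=\big(1+\mathrm E\|s_A-s_{\mathcal X}\|_{\mathcal X}\big)^{-1}.$$

### 4.2. Properties

**Theorem 4.2.** *Let $r\in(1,\infty)$. With functional symmetry in P2, the depth $AD_r$ based on $\mathcal F_c(\mathbb R^p)$ and $\mathcal H_+$ is semilinear, and it is geometric for $\rho_s$ whenever $1<s\le r$. Based on any $\mathcal F_c(K)$, it separates distributions locally.*

The last assertion requires more than Theorem 3.2, since the two orderings being compared come from different unknown norms.

## 5. Examples

**Example 5.1.** Let $\zeta_1,\zeta_2$ be independent and uniform on $\{0,1\}$. Let $\mathcal X_\alpha$ be the centered ball of radius $2+\zeta_1$ for $\alpha\le1/2$, and of radius $\zeta_2$ for $\alpha>1/2$. Define $\mathcal Y$ in the same way with $\zeta_2$ replaced by $\zeta_1$.

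The two distributions differ. However, the mid functions vanish, and $s_{\mathcal X}(u,\alpha)$ and $s_{\mathcal Y}(u,\alpha)$ are identically distributed for each $(u,\alpha)$. So $D_{FP}$ is the same for $\mathcal X$ and $\mathcal Y$. By Fubini's theorem, so are $D_1$, $D_1^\theta$, $RD_r$ and $RD_r^\theta$. The same holds for $D_r^0$, which depends only on the mid function.

**Example 5.2.** Under $d_{2,\theta}$, compact intervals form a Euclidean half-plane. Let $\mathcal X$ be constant at an interior point, and let $\mathcal Y$ be uniform on a small circle around that point. Both mean distances are convex and rotation invariant about the point, so both are non-decreasing functions of the distance to it. No two intervals are ranked in opposite order. Since $\rho_2=d_{2,1}$, this proves the case $p=1$ of Theorem 3.5(ii).

## 6. Proofs

### 6.1. Setting

Let $T$ be a second countable smooth manifold, with a finite non-atomic Borel measure $\lambda$. *Test functions* are elements of $C_c^\infty(T)$. Fix $r\in(1,\infty)$, let $q$ be the conjugate exponent, and put $\gamma=1/r$ and $\beta=1/q$. We write $\|\cdot\|$ for the norm of $L^r=L^r(\lambda)$, and $\langle f,g\rangle=\int fg\,d\lambda$.

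The map $f\mapsto f^*=|f|^{r-1}\operatorname{sgn}f$ is a homeomorphism of $L^r$ onto $L^q$. Given a base point $a$, for $x\ne a$ put
$$R=\|a-x\|,\qquad \xi=(a-x)^*,\qquad \iota=\xi/R^r .$$
Then $\|\iota\|_q=1/R$, and the *inversion* $x\mapsto\iota$ is a homeomorphism of $L^r\setminus\{a\}$ onto $L^q\setminus\{0\}$. We write $(y)_n=y(y-1)\cdots(y-n+1)$. Constants $C$ may change from line to line.

A point $a$ of a set $O\subseteq L^r$ is *inner* if, for every finite-dimensional space $E$ of test functions, $O$ contains a neighborhood of $a$ in $a+E$. It is *remote* for a finite measure $m$ if, for some $C$,
$$\int R^{-k}\,dm\le\big(Ck\log(k+1)\big)^k\qquad(k\ge1).$$

We use three classical facts.

**(F1)** A finite signed measure $\tau$ on $\mathbb R$ with all moments zero is null if $\int|y|^kd|\tau|\le(Ck\log(k+1))^k$ for all $k\ge1$. If $\tau$ is carried by $[0,\infty)$, the bound $(Ck^2\log(k+1))^k$ suffices. These are Carleman's two criteria [23, Theorem 4.3], applied to $\tau^+$ and $\tau^-$.

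**(F2)** Let $0<\sigma<1$ and $c>0$. Let $\zeta,\tilde\zeta$ be random elements of $L^r$ (or of $L^q$) with finite moments of order $\sigma$. Suppose $\mathrm E|\langle\zeta,g\rangle|^\sigma=c\,\mathrm E|\langle\tilde\zeta,g\rangle|^\sigma$ for all $g$ in the dual. Then $\mathrm EG(\zeta)=c\,\mathrm EG(\tilde\zeta)$ for every continuous even $G$ which is positively homogeneous of degree $\sigma$.

In finite dimension this is the uniqueness of the spectral measure of a symmetric stable law [12], [22, Theorem 2.4.3]. In general, apply it to conditional expectations on increasing finite partitions generating the Borel sets of $T$, and pass to the limit using $|G|\le C\|\cdot\|^\sigma$.

**(F3)** If $g$ has sufficiently small $C^2$ norm on $\mathbb S^{p-1}$, then $1+g$ is a support function. For $p=2$, a continuous function $x$ is a support function if and only if $S_x:=x''+x$ is a non-negative measure, called its *length measure* [24].

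### 6.2. Existence of remote points

For integers $n,\ell\ge1$, let $\mathcal B_{n,\ell}$ be the uniform closure of $\{\varphi\in C_c^\infty((0,1)^n):|D^\ell\varphi|\le1\}$. Here $|\cdot|$ is the Euclidean norm of the tensor of derivatives.

**Lemma 6.1.** *Let $\Theta:\mathcal B_{n,\ell}\to L^r$ satisfy*
$$c_1\|\varphi-\psi\|_1\le\|\Theta\varphi-\Theta\psi\|\le c_2\|\varphi-\psi\|_\infty$$
*with $c_1>0$. For every finite measure $m$ on $L^r$, there is $a\in\Theta(\mathcal B_{n,\ell})$ with*
$$\int R^{-k}dm\le\big(Ck^{\ell/n}\log(k+1)\big)^k\qquad(k\ge1).$$
*In particular, $a$ is remote if $\ell\le n$.*

*Proof.* We may assume that $m$ is a probability. Fix a non-zero $b\in C_c^\infty((0,1)^n)$ with $|b|$, $|D^\ell b|$ and $|D^{\ell+1}b|$ at most $1$. Put $c_3=c_1\|b\|_1/64$, and take an integer $L\ge16$ with $c_2/(L-1)\le c_3$. Set
$$w_j=\frac1{16\sqrt n\,j},\qquad N_j=L^{jn},\qquad\varepsilon_j=c_3w_jL^{-j\ell}.$$
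Divide the unit cube into $N_j$ cubes of side $L^{-j}$, said to be of level $j$. For such a cube $I$, with lower corner $x_I$, let $b_I(x)=L^{-j\ell}b(L^j(x-x_I))$.

We construct $\varphi_j=\varphi_{j-1}+\psi_j$, starting from $\varphi_0=0$. Call a cube of level $j$ *good* if $|D^\ell\varphi_{j-1}|\le1/2$ throughout it. The function $\psi_j$ will be $w_j\sum b_I$, summed over some of the good cubes. Hence every $\varphi_j$ lies in $\mathcal B_{n,\ell}$.

*At least half of the cubes are good, whatever the earlier choices.* For $i<j$, the oscillation of $D^\ell\psi_i$ on a cube of level $j$ is at most $\sqrt n\,w_iL^{i-j}$. On such a cube, $D^\ell\psi_j$ has mean zero and is bounded by $w_j$. So the $L^2$ inner product of the two functions is at most $\sqrt n\,w_iw_jL^{i-j}$ in absolute value. Summing over the levels already constructed gives
$$\|D^\ell\varphi_{j-1}\|_2^2\le(1+2\sqrt n)\sum_iw_i^2\le1/32 .$$
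The oscillation of $D^\ell\varphi_{j-1}$ on a cube of level $j$ is below $1/4$. Thus $|D^\ell\varphi_{j-1}|\ge1/4$ throughout each bad cube, and the bad cubes have total volume at most $1/2$.

*Choice of $\psi_j$.* By the Varshamov–Gilbert bound [27, Lemma 2.9], there are at least $2^{N_j/16}$ families of good cubes, any two of which differ in at least $N_j/16$ cubes. The resulting candidates for $\varphi_j$ are at mutual $L^1$ distance at least $w_jL^{-j\ell}\|b\|_1/16$. Their images under $\Theta$ are therefore $4\varepsilon_j$-separated. We choose one for which the open ball of radius $2\varepsilon_j$ about $\Theta\varphi_j$ has mass at most $2^{-N_j/16}$.

Let $\varphi=\lim\varphi_j$ and $a=\Theta\varphi$. Since $\|\varphi-\varphi_j\|_\infty\le w_jL^{-j\ell}/(L-1)$, we have $\|a-\Theta\varphi_j\|\le\varepsilon_j$. Hence $m\{R<\varepsilon_j\}\le2^{-N_j/16}$, and
$$\int R^{-k}dm\le\varepsilon_1^{-k}+\sum_j\big(CN_j^{\ell/n}\log N_j\big)^k2^{-N_j/16}.$$
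Write $N_j=ky$ and use $\log N_j\le\log(k+1)+y$. This gives
$$N_j^{\ell/n}(\log N_j)\,2^{-y/32}\le Ck^{\ell/n}\log(k+1).$$
The $j$-th term of the series is thus at most $(Ck^{\ell/n}\log(k+1))^k2^{-N_j/32}$, and the lemma follows. ∎

### 6.3. From potentials to moments

**Lemma 6.2.** *Let $\mu$ be a finite signed measure on $L^r$ with finite first moment, and let $a$ be remote for $|\mu|$. Let $h,g_1,\dots,g_n$ be test functions with pairwise disjoint supports. Let either*

- *$\Phi(f)=\|f\|^\sigma$ with $0<\sigma\le1$, or*
- *$\Phi(f)=\langle f^*,h\rangle\|f\|^\sigma$ with $\sigma=1-r$ and $\Phi(0)=0$.*

*Then, as $t\downarrow0$,*
$$t^{-n}\sum_{S\subseteq\{1,\dots,n\}}(-1)^{n-|S|}\int\Phi\Big(a-x+t\sum_{j\in S}g_j\Big)d\mu(x)\longrightarrow r^n(\sigma/r)_n\int\Phi(a-x)\prod_{j=1}^n\langle\iota,g_j\rangle\,d\mu(x).$$

*Proof.* Put $f=a-x$. Since the supports are disjoint,
$$\Big\|f+\sum_j t_jg_j\Big\|^r=R^r+\sum_j\kappa_j(t_j),$$
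where $\kappa_j(0)=0$ and $\kappa_j'(t)=r\langle(f+tg_j)^*,g_j\rangle$ is continuous. The factor $\langle f^*,h\rangle$ is unaffected by the $g_j$.

If $R\ge2t\sum\|g_j\|$, the alternating sum of the integrands is the integral over $[0,t]^n$ of the mixed derivative $\partial_{t_1}\cdots\partial_{t_n}$. This gives the pointwise limit, and the bound $Ct^n(1+R)R^{-n}$. If $R<2t\sum\|g_j\|$ and $t\le1$, each term is bounded by a constant, so the same bound holds. Dominated convergence applies. ∎

**Lemma 6.3.** *Let $\delta>0$ and $F\in L^q(T^n)$. Suppose $F$ annihilates $g_1\otimes\dots\otimes g_n$ whenever the $g_j$ are test functions with disjoint supports of total measure below $\delta$. Then $F=0$.*

*Proof.* The function $F$ vanishes almost everywhere on each product of disjoint open sets of total measure below $\delta$. Since $\lambda$ is non-atomic, countably many such products cover the points with distinct coordinates, and the remaining points form a null set. ∎

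Call a finite-dimensional space of test functions *$\delta$-narrow* if its elements are supported in a common set of measure below $\delta$.

**Lemma 6.4.** *Let $\mu$ and $a$ be as in Lemma 6.2, and let $0<\sigma\le1$ and $\delta>0$. Suppose that $b\mapsto\int\|b-x\|^\sigma d\mu(x)$ is constant near $a$ in $a+E$, for every $\delta$-narrow $E$. Then $\mu=0$.*

*Proof.* Since $0<\sigma/r<1$, we have $(\sigma/r)_n\neq0$. By Lemmas 6.2 and 6.3, the Bochner integral $\int R^\sigma\iota^{\otimes n}d\mu\in L^q(T^n)$ vanishes for each $n\ge1$. Thus
$$\int R^\sigma\langle\iota,g\rangle^n d\mu=0\qquad(n\ge1,\ g\in L^r).\tag{2}$$
Let $\tau$ be the image of $R^\sigma\mu$ under $\langle\iota,g\rangle$. By (F1), $y\,\tau(dy)=0$, so $\tau$ is carried by $\{0\}$. Hence the image of $R^\sigma\mu$ under $\iota$ has constant Fourier transform, and is a multiple of the Dirac mass at $0$. The inversion is a homeomorphism onto $L^q\setminus\{0\}$, and $|\mu|(\{a\})=0$. Therefore $\mu=0$. ∎

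### 6.4. From orderings to potentials

**Proposition 6.5.** *Let $X,Y$ be integrable random elements of $L^r$ with distributions $P,Q$. Let $v>0$ be a measurable function on $T$ with $v$ and $1/v$ bounded, and put*
$$U(b)=\mathrm E\|b-X\|,\qquad V(b)=\mathrm E\|v(b-Y)\|.$$
*Let $O\subseteq L^r$ be a non-empty set in which the inner points remote for $P+Q$ are dense. If*
$$(U(b)-U(b'))(V(b)-V(b'))\ge0\qquad(b,b'\in O),\tag{3}$$
*then $P=Q$.*

*Proof.* Take $X$ and $Y$ independent, and let $a\in O$ be inner and remote. The symbols $R,\xi,\iota$ refer to $x=X$. Their counterparts for $Y$ are
$$\tilde R=\|v(a-Y)\|,\qquad\tilde\xi=v^r(a-Y)^*,\qquad\tilde\iota=\tilde\xi/\tilde R^r .$$
Note that $\tilde\xi=(\omega(a-Y))^*$, where $\omega=v^q$.

*Step 1: an identity between moments.* If $b$ is not an atom of $P+Q$, then
$$\partial_hU(b)=\mathrm E\big[\langle(b-X)^*,h\rangle\|b-X\|^{1-r}\big].$$
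The same formula holds for $V$, with the measure $v^r\lambda$. If $O$ contains a neighborhood of $b$ in $b+\operatorname{span}(h_1,h_2)$, then
$$\partial_{h_1}U(b)\,\partial_{h_2}V(b)-\partial_{h_2}U(b)\,\partial_{h_1}V(b)=0.\tag{4}$$
Otherwise some direction in that span would increase $U$ and decrease $V$, contradicting (3).

Let $h_1,h_2,g_1,\dots,g_n$ be test functions with disjoint supports. For all small $t$ outside a countable set, (4) holds at every point $a+t\sum_{j\in S}g_j$.

For a function $F$ of the subset $S$, write $\Delta_IF=\sum_{S\subseteq I}(-1)^{|I\setminus S|}F(S)$. Then
$$\Delta_{\{1,\dots,n\}}(FG)=\sum_{I\cup I'=\{1,\dots,n\}}\Delta_IF\,\Delta_{I'}G .$$
Apply this to (4), divide by $t^n$, and use Lemma 6.2 with $\sigma/r=-\beta$. The terms with $I\cap I'\ne\emptyset$ tend to zero. In terms of the bounded random variable
$$Z=R\tilde R\big(\langle\iota,h_1\rangle\langle\tilde\iota,h_2\rangle-\langle\iota,h_2\rangle\langle\tilde\iota,h_1\rangle\big),$$
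we obtain, for every $n\ge0$,
$$\mathrm E\Big[Z\sum_{I}(-\beta)_{|I|}(-\beta)_{n-|I|}\prod_{j\in I}\langle\iota,g_j\rangle\prod_{j\notin I}\langle\tilde\iota,g_j\rangle\Big]=0.\tag{5}$$
The left side is a multilinear form with a kernel in $L^q(T^{n+2})$. By Lemma 6.3, (5) holds for arbitrary $h_1,h_2,g_j\in L^r$.

*Step 2: summation.* Take every $g_j$ equal to $g$, and write $y=\langle\iota,g\rangle$ and $\tilde y=\langle\tilde\iota,g\rangle$. Let $B$ be an independent $\mathrm{Beta}(\beta,\beta)$ variable, and put $W=By+(1-B)\tilde y$. Since
$$\mathrm E[B^i(1-B)^{n-i}]=\frac{(-\beta)_i(-\beta)_{n-i}}{(-2\beta)_n},$$
equation (5) says that $\mathrm E[ZW^n]=0$ for all $n\ge0$. As $a$ is remote, (F1) gives $\mathrm E[ZF(W)]=0$ for every bounded Borel function $F$.

Take $F(w)=(\varepsilon+iw)^{-2\beta}$ with $\varepsilon>0$, using principal branches. Euler's integral gives
$$\mathrm E(Bz+(1-B)\tilde z)^{-2\beta}=z^{-\beta}\tilde z^{-\beta}\qquad(\operatorname{Re}z,\operatorname{Re}\tilde z>0).$$
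Using independence and $r\beta=r-1$, we get
$$\Psi_\varepsilon(g,h_1)\tilde\Psi_\varepsilon(g,h_2)=\Psi_\varepsilon(g,h_2)\tilde\Psi_\varepsilon(g,h_1),\tag{6}$$
where
$$\Psi_\varepsilon(g,h)=\mathrm E\big[\langle\xi,h\rangle(\varepsilon R^r+i\langle\xi,g\rangle)^{-\beta}\big]$$
and $\tilde\Psi_\varepsilon$ is defined likewise.

*Step 3: the limit $\varepsilon\to0$.* Define the continuous functions $\Lambda(g)=\mathrm E(i\langle\xi,g\rangle)^\gamma$ and $\tilde\Lambda(g)=\mathrm E(i\langle\tilde\xi,g\rangle)^\gamma$. Let $g_t=g+th$. For real $b$ and $c\neq0$,
$$\int_{-M}^M|c|\,|b+tc|^{-\beta}dt\le CM^\gamma|c|^\gamma .$$
So $|\langle\xi,h\rangle|\,|\langle\xi,g_t\rangle|^{-\beta}$, read as $0$ when $\langle\xi,h\rangle=0$, is jointly integrable for $t$ in bounded intervals.

By Fubini's theorem and dominated convergence, $\Lambda(g_t)$ is locally absolutely continuous in $t$. Its derivative is $i\gamma\lim_{\varepsilon\to0}\Psi_\varepsilon(g_t,h)$ almost everywhere. Also $i\Psi_\varepsilon(g_t,g_t)\to\Lambda(g_t)$. The same statements hold with tildes. Hence (6), applied at $g_t$ with $h_1=h$ and $h_2=g_t$, shows that $\Lambda/\tilde\Lambda$ is constant on every segment on which $\tilde\Lambda\ne0$.

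Now $\operatorname{Re}\tilde\Lambda(g)=\cos(\pi\gamma/2)\,\mathrm E|\langle\tilde\xi,g\rangle|^\gamma$. Thus the zero set of $\tilde\Lambda$ is the proper closed subspace $N=\{g:\langle\tilde\xi,g\rangle=0\text{ a.s.}\}$. We claim that, for some $c(a)>0$,
$$\mathrm E|\langle\xi,g\rangle|^\gamma=c(a)\,\mathrm E|\langle\tilde\xi,g\rangle|^\gamma\qquad(g\in L^r).$$

- Suppose $N$ has codimension at least two. Its complement is polygonally connected and dense, so $\Lambda=c\tilde\Lambda$ everywhere. Replacing $g$ by $-g$ conjugates both functions, so $c$ is real. Taking real parts gives the claim.
- Suppose $N$ is a hyperplane. The ratio is constant on each side, so $\Lambda$ vanishes on $N$ by continuity. Then $\xi$ and $\tilde\xi$ both lie almost surely on the line annihilating $N$, and the claim is immediate.

Apply (F2) and compose with $f\mapsto f^*$. For every continuous even $G$ on $L^r$ which is positively homogeneous of degree $\beta$,
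$$\mathrm EG(b-X)=c(b)\,\mathrm EG(\omega(b-Y))\tag{7}$$
at $b=a$, and likewise at every inner remote point. Such points are dense in $O$. By continuity, (7) therefore holds for all $b\in O$ near $a$, with $c(b)=\mathrm E\|b-X\|^\beta/\mathrm E\|\omega(b-Y)\|^\beta$.

*Step 4: conclusion.* Since $\mathrm ER^\beta>0$, dominated convergence provides $\delta>0$ such that $\mathrm E\|1_{T\setminus S}(a-X)\|^\beta>0$ whenever $\lambda(S)<\delta$. For $G(f)=\|1_{T\setminus S}f\|^\beta$, neither expectation in (7) changes when $b$ is modified on $S$. Hence $c(b)=c(a)$ for $b$ near $a$ in $a+E$, whenever $E$ is $\delta$-narrow.

If $\omega$ is constant, apply Lemma 6.4 to $\mu=P-c(a)\omega^\beta Q$ with $\sigma=\beta$. It gives $\mu=0$, so $P=Q$.

Suppose instead that $\omega$ is not almost everywhere constant. By Lemma 6.3, there are test functions $g_1,g_2$, with disjoint supports of total measure below $\delta/2$, such that $g_1(t)g_2(t')(\omega(t')-\omega(t))$ is not null. The quadratic form
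$$h\mapsto\langle g_1,h\rangle\langle\omega g_2,h\rangle-\langle g_2,h\rangle\langle\omega g_1,h\rangle$$
is then non-zero, since $h$ can be chosen independently on the two supports. So it is non-zero on a dense set of $h\in L^q$.

Let $E$ be $\delta$-narrow and contain $g_1,g_2$. For $h$ in that dense set, the functionals $e\mapsto\langle e,h\rangle$ and $e\mapsto\langle\omega e,h\rangle$ are linearly independent on $E$. Take $G=|\langle\cdot,h\rangle|^\beta$ and $b=a+e$ in (7). The left side depends only on the first functional, and the right side only on the second. Both sides are therefore constant on a ball about $0$ in $E$, and this ball does not depend on $h$.

By continuity in $h$ and (F2), $\mathrm E\|a+e-X\|^\beta$ is constant on that ball. Lemma 6.4, with $\delta/2$, gives $P=0$, which is absurd. ∎

### 6.5. Fuzzy sets, and convex sets in dimension at least three

*Proof of Theorem 3.2.* Let $T=\mathbb S^{p-1}\times(0,1)$, and let $O$ be the set of support functions of a ball of $\mathcal F_c(K)$. We check that inner points remote for a given finite measure are dense in $O$.

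Let $s_B\in O$. After contracting $B$ slightly towards an interior point of $K$, we may assume $B_0\subset\operatorname{int}K$. For small $\eta>0$, put
$$\Theta\varphi(u,\alpha)=s_B(u,\alpha)+\eta\,(3-2\alpha+\varphi(\alpha)),\qquad\varphi\in\mathcal B_{1,1}.$$
The second term is continuous, is at least $\eta$, and decreases in $\alpha$ at rate at least $\eta$. By (F3), it is the support function of a fuzzy set, and remains one after a test function of small $C^2$ norm is added. So every $\Theta\varphi$ is an inner point of $O$, uniformly within $4\eta$ of $s_B$. By Lemma 6.1, one of them is remote.

Proposition 6.5 with $v=1$ now proves the theorem for $D_r$.

For $D_r^\theta$, delete the null set $\{u_1=0\}$ from $T$. Define $Jf=2^{1/r}\operatorname{mid}f$ on $\{u_1>0\}$ and $Jf=(2\theta)^{1/r}\operatorname{spr}f$ on $\{u_1<0\}$. Then $J$ is an automorphism of $L^r$ which maps the test functions onto themselves, and $d_{r,\theta}(A,B)=\|Js_A-Js_B\|$. It preserves inner points and remoteness, so Proposition 6.5 applies to $JO$. ∎

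*Proof of Theorem 3.5(i).* Take $T=\mathbb S^{p-1}$. Transplant $\mathcal B_{p-1,2}$ to the sphere by a chart defined near the closed cube, extending the functions by zero. By (F3) and passage to uniform limits, there is $c>0$ such that $1/2+c\varphi$ is a support function for all $\varphi\in\mathcal B_{p-1,2}$.

Put $\Theta\varphi=s_B+\eta(1+c\varphi)$. The remaining summand $\eta/2$ makes these points inner. Since $2\le p-1$, Lemma 6.1 provides a remote one. The rest of the preceding proof is unchanged. ∎

*Proof of Theorem 4.2.* *Property P1.* By (1), replacing $(A,\mathcal X)$ by $(MA+C,M\mathcal X+C)$ composes both $s_A-s_{\mathcal X}$ and $\sigma_{\mathcal X}$ with $M^T$. The substitution $u\mapsto M^Tu$ carries the uniform distribution on $\Sigma_{M\mathcal X+C}$ to that on $\Sigma_{\mathcal X}$. So the depth is unchanged.

In polar coordinates, $\|f\|_{\mathcal X}$ is a constant multiple of $\|\sigma_{\mathcal X}^{-1-p/r}f\|_r$. The weight is bounded above and away from zero on the sphere, so $\|\cdot\|_{\mathcal X}$ is equivalent to $\|\cdot\|_r$. The next properties follow as for $D_r$ in [8].

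*Property P2.* If $\zeta=s_{\mathcal X}-s_A$ is symmetric, then for every $f$,
$$2\mathrm E\|\zeta\|_{\mathcal X}\le\mathrm E\|\zeta-f\|_{\mathcal X}+\mathrm E\|\zeta+f\|_{\mathcal X}=2\mathrm E\|\zeta-f\|_{\mathcal X}.$$

*Properties P3a and P3b.* Convexity of the norm gives P3a. For $1<s<\infty$, strict convexity of $L^s$ forces $B=(1-t)A+tC$ in P3b, which therefore reduces to P3a.

*Properties P4a and P4b.* Both follow from $\mathrm E\|s_B-s_{\mathcal X}\|_{\mathcal X}\ge c\rho_r(A,B)-C$, with $c>0$, and from $\rho_s\le\rho_r$ for $s\le r$.

*Separation.* Absorb the weight of $\mathcal X$ into $\lambda$, and let $v$ be the weight of $\mathcal Y$ divided by that of $\mathcal X$. Remoteness is unaffected by passing to an equivalent norm. Proposition 6.5 applies to the set $O$ in the proof of Theorem 3.2. ∎

### 6.6. Convex sets in the plane

*Proof of Theorem 3.5(ii).* By part (i) and Example 5.2, only $p=2$ remains. Let $H=L^2(\mathbb S^1)$ carry the inner product of $d_{2,\theta}$, so that now $\xi=a-x$ and $\iota=\xi/R^2$. We identify convex sets with their support functions.

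Let $O$ be a ball of $\mathcal K_c(K)$ on which the mean distances $U,V$ of $P,Q$ satisfy (3). Shrinking $O$, we may assume that its members lie in $\operatorname{int}K$.

We may also assume that $O$ contains no minimizer of $U$ on $H$. Indeed, if there are two distinct minimizers, strict convexity of the norm forces $P$ to be carried by the line through them. So the minimizers form a closed subset of a line.

*Step 1: $V-\kappa U$ is constant on $O$ for some number $\kappa$.* Let $O'$ consist of the members of $O$ having a disc as a Minkowski summand. This set is convex and dense in $O$. By (F3), it is stable under small smooth perturbations.

At points of $O'$ which are not atoms of $P+Q$, we have $\nabla U\ne0$, and (4) gives $\nabla V=\kappa\nabla U$. The factor $\kappa$ is continuous on the set of these points.

Suppose $a\in O'$ and $\int R^{-1}d(P+Q)<\infty$. The difference quotients of $\xi/R$ in a direction $g$ are bounded by $2\|g\|/R$. So $\nabla U$ has directional derivatives at $a$, given by the operator
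$$H_P=c_P\,\mathrm{Id}-\int R^{-3}\,\xi\otimes\xi\,dP,\qquad c_P=\int R^{-1}dP .$$
The subtracted operator has trace $c_P$. The same statements hold for $Q$.

Differentiating $\nabla U\wedge\nabla V=0$ in smooth directions shows that the symmetric operator $H_Q-\kappa H_P$ has its range in $\mathbb R\nabla U$. It therefore equals $\kappa_1\nabla U\otimes\nabla U$ for some $\kappa_1$. Since the identity is not compact, $c_Q=\kappa c_P$. Taking traces then gives $\kappa_1=0$. Hence $H_Q=\kappa H_P$ at $a$.

Fix a non-atom $a_0\in O'$ and any other $a_1\in O'$, and let $L$ be the line through them. Let $g$ range over a three-dimensional space of smooth functions. The integral of $\operatorname{dist}(x,g+L)^{-1}$ over a bounded set of such $g$ is bounded uniformly in $x$. So, for almost every $g$, we have $\int R^{-1}d(P+Q)<\infty$ at every point of $g+L$.

For small such $g$, differentiate $\nabla V=\kappa\nabla U$ along $g+[a_0,a_1]$. Since $H_Q=\kappa H_P$, the factor $\kappa$ is constant on this segment. Letting $g\to0$ gives
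$$V(a_1)-V(a_0)=\kappa(a_0)\,(U(a_1)-U(a_0)).$$
Thus $\mu=Q-\kappa(a_0)P$ has constant potential $\int\|\cdot-x\|\,d\mu(x)$ on $O$. It suffices to prove that $\mu=0$.

*Step 2: moments at boundary points.* Let $\nu$ be any finite signed measure with finite first moment and constant potential on $O$. Let $a\in O$ satisfy $\int R^{-k}d|\nu|<\infty$ for all $k$. We claim that
$$\int R\,\langle\iota,g\rangle^k\,d\nu=0\qquad(k\ge1,\ g\in H).\tag{8}$$

If $f$ is a support function, then $a+tf\in O$ for small $t\ge0$. The Taylor polynomial of degree $k$ of $t\mapsto\|\xi+tf\|$ has error at most $Ct^{k+1}R^{-k}$ for all $t\ge0$. Hence its $k$-th coefficient integrates to zero:
$$\sum_{0\le i\le k/2}b_{k,i}\|f\|^{2i}\int\langle\xi,f\rangle^{k-2i}R^{1-2k+2i}\,d\nu=0 .$$
Here the $b_{k,i}$ are numerical constants, and $b_{k,0}=2^k\binom{1/2}{k}\ne0$.

The left side is a continuous polynomial in $f$. It vanishes on a convex cone with dense span, and hence on $H$. Substitute $f=g+te_n$, with $(e_n)$ orthonormal, and let $n\to\infty$. The result is a polynomial in $\|g\|^2+t^2$ which vanishes for all $t$. Its constant coefficient gives (8).

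If $\nu$ is carried by a finite-dimensional subspace, we can take $a$ outside that subspace. The argument following (2) then gives $\nu=0$.

*Step 3: conditioning on the shape.* The measure $\int S_x\,d|\mu|(x)$ on the circle is finite, so it has countably many atoms. Let $a\in O$ be a polygon whose finite set $N$ of edge normals avoids these atoms. Such polygons are dense in $O$.

Let $\psi_0,\dots,\psi_n\ge0$ be smooth functions whose supports are disjoint from $N$. Mollify $a$ on the circle. The result $a_\delta\in O$ is close to $a$, and its length measure vanishes on the supports of the $\psi_i$. Its density is bounded away from zero on a small arc around a point of $N$.

Transplant $\mathcal B_{1,2}$ to that arc, and apply Lemma 6.1 to $\Theta\varphi=a_\delta+\eta\varphi$ with $\eta$ small. By (F3), we obtain $a'\in O$, arbitrarily close to $a$, such that $S_{a'}(\psi_i)=0$ for all $i$ and
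$$\int R^{-k}d|\mu|\le\big(Ck^2\log(k+1)\big)^k,\qquad R=\|a'-x\|.$$

Let $\psi=\sum t_i\psi_i$ with $t_i\ge0$. The map $x\mapsto S_x(\psi)$ is a continuous linear functional on $H$ vanishing at $a'$. Hence $S_x(\psi)/R^2=\langle\iota,g\rangle$ for some $g\in H$. This variable is *non-negative* on convex sets.

By (8) and the second criterion in (F1), the image of $R\mu$ under this variable is carried by $\{0\}$. By uniqueness of Laplace transforms, the same is true of the image of $R\mu$ under the vector $(S_x(\psi_i)/R^2)_{i}$. The factor $R^2$ cancels in ratios of coordinates. So, for every bounded continuous $F$,
$$\int_{\{S_x(\psi_0)>0\}}\|a'-x\|\,F\Big(\frac{S_x(\psi_1)}{S_x(\psi_0)},\dots,\frac{S_x(\psi_n)}{S_x(\psi_0)}\Big)\,d\mu(x)=0 .$$

Let $a'\to a$. Then take $\psi_i=\phi_i\psi_0$ with arbitrary smooth $\phi_i\ge0$, and let $\psi_0$ increase to the indicator of $\mathbb S^1\setminus N$. Since $S_x(N)=0$ for $|\mu|$-almost every $x$, the ratios converge to the integrals of the $\phi_i$ against the *shape* $S_x/S_x(\mathbb S^1)$. The shape is defined unless $x$ is a singleton.

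By the Stone–Weierstrass theorem, the measure $\|a-x\|\,\mu(dx)$, restricted to non-singletons, has null image under the shape map. This holds for a countable dense set of $a\in O$.

Disintegrate this part of $\mu$ with respect to the shape. Almost every conditional signed measure has zero potential on that countable set, and hence on $O$. Convex sets with the same shape are homothetic, so they lie in a three-dimensional subspace of $H$. By the end of Step 2, the conditional measures vanish.

Thus $\mu$ is carried by the singletons. They form a two-dimensional subspace, so Step 2 gives $\mu=0$. ∎

### 6.7. Smooth fuzzy numbers

For odd $m\ge3$, put $k=(m+1)/2$, and let $v_m$ be the volume of the unit ball of $\mathbb R^m$. Away from the origin,
$$\Delta|x|^{1-2i}=(1-2i)(m-1-2i)\,|x|^{-1-2i}.\tag{9}$$
Together with the fundamental solution of the Laplacian, this gives $c_m\Delta^k|x|=\delta_0$, where $|c_m|=1/(m!\,v_m)$. Two consequences will be used.

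- A compactly supported $F\in C^{m+1}(\mathbb R^m)$ is the potential of the measure $c_m\Delta^kF\,dx$, which has total mass zero.
- A compactly supported measure on $\mathbb R^m$ vanishes on every open set on which its potential vanishes.

**Lemma 6.6.** *There is $\pi\in C^{m+1}(\mathbb R^m)$, supported in the closed unit ball, such that $\int\pi h=h(0)$ whenever $\Delta^kh=0$ near that ball, and $\|c_m\Delta^k\pi\|_1\le C^m/v_m$. The constant $C$ is absolute.*

*Proof.* By Pizzetti's formula, the mean of $h$ over the sphere of radius $\rho$ is a polynomial in $\rho^2$ of degree below $k$. Give the polynomials of degree below $k$ the inner product of $L^2([0,1],w)$, where $w(t)=\frac m2t^{m/2-1}(1-t)^{m+2}$. Let $g$ represent evaluation at $0$. Then
$$\pi(x)=v_m^{-1}g(|x|^2)(1-|x|^2)_+^{m+2}$$
has the reproducing property.

Since $w\ge C^{-m}$ on $[1/3,2/3]$, the absolute coefficients of any polynomial $f$ of degree below $k$ sum to at most $C^m\|f\|_w$. In particular, $\|g\|_w^2=g(0)\le C^m\|g\|_w$. So, on the ball, $v_m\pi$ is a polynomial in $|x|^2$ of degree at most $3m$, whose absolute coefficients sum to at most $C^m$.

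Each application of $\Delta$ multiplies this sum by at most $Cm^2$. Therefore
$$\|c_m\Delta^k\pi\|_1\le \frac{C^mm^{m+1}}{m!\,v_m}\le \frac{C^m}{v_m}.\qquad∎$$

*Proof of Theorem 3.6.* Let $H=L^2(\mathbb S^0\times[0,1])$, and let $\mathcal C$ be the unit ball of $C^s$, with $s\ge5$. Let $E_j$ be the space of pairs of polynomials of degrees at most $2^{j-1}$ and $2^{j-1}-1$. Its dimension $m_j=2^j+1$ is odd. We use three classical estimates, with constants depending on $s$.

- Jackson's theorem [5]: $\operatorname{dist}(g,E_j)\le C2^{-js}$ for $g\in\mathcal C$.
- The Markov and Nikolskii inequalities [5]: $\|y\|_{C^1}\le C8^j\|y\|$ for $y\in E_j$.
- The Kolmogorov–Tikhomirov bound [13]: $\mathcal C$ is covered by $\exp(C\varepsilon^{-1/s})$ balls of radius $\varepsilon$.

Put $\kappa=2^{1-s}$ and $\varepsilon_j=\kappa^j$. For $j\ge j_0(s)$, the set $\mathcal C$ lies within $\varepsilon_{j+1}$ of $E_j$, and it is covered by $2^{m_j}$ balls of radius $\varepsilon_{j+1}$. Let
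$$N_j(t)=\{y\in E_j:\operatorname{dist}(y,\mathcal C)<t\}.$$

We construct compactly supported signed measures $\mu_j$ on $E_j$, of total mass zero, whose potentials $U_j$ vanish on $N_j(\varepsilon_j)$. For $\mu_{j_0}$, take the measure whose potential on $E_{j_0}$ is a non-zero smooth bump supported away from $N_{j_0}(\varepsilon_{j_0})$. Below, $\|\mu\|$ denotes total variation.

*The potential $U_j$ is small near $\mathcal C$.* Write $\varepsilon=\varepsilon_{j+1}$, and let $a\in H$ satisfy $\operatorname{dist}(a,\mathcal C)\le3\varepsilon$. Decompose $a=y+z$ with $y\in E_j$ and $z\perp E_j$. Then $\|z\|\le4\varepsilon$ and $y\in N_j(\varepsilon_j/2)$.

Since $\mu_j$ vanishes on $N_j(\varepsilon_j)$, we have $\|z\|\le8\kappa\|y-x\|$ on its support. Hence
$$U_j(a)=\sum_{i\ge0}\binom{1/2}{i}\|z\|^{2i}\int\|y-x\|^{1-2i}d\mu_j(x).$$
By (9), the integrals with $i\le(m_j-1)/2$ are multiples of $\Delta^iU_j(y)$, with the Laplacian taken in $E_j$. They therefore vanish, and
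$$|U_j(a)|\le4\varepsilon\,(8\kappa)^{m_j}\|\mu_j\|.\tag{10}$$

*The correction.* Work in $E_{j+1}$, with $m=m_{j+1}\le2m_j$ and $k=(m+1)/2$. Put
$$F=\varepsilon^{-m}\pi(\cdot/\varepsilon)*\big(1_{N_{j+1}(3\varepsilon)}U_j\big),\qquad\mu_{j+1}=\mu_j-c_m\Delta^kF\,dx .$$
The set $N_{j+1}(3\varepsilon)$ avoids the support of $\mu_j$, so $\Delta^kU_j=0$ there. By Lemma 6.6, $F=U_j$ on $N_{j+1}(\varepsilon)$. Thus $U_{j+1}=U_j-F$ vanishes on $N_{j+1}(\varepsilon)$, as required.

The volume of $N_{j+1}(3\varepsilon)$ is at most $2^{m_j}(4\varepsilon)^mv_m$. Lemma 6.6 and (10) give
$$\|\mu_{j+1}-\mu_j\|\le\frac{C^m}{\varepsilon^{m+1}v_m}\cdot2^{m_j}(4\varepsilon)^mv_m\cdot4\varepsilon(8\kappa)^{m_j}\|\mu_j\|\le(C_0\kappa)^{m_j}\|\mu_j\|,$$
with an absolute constant $C_0$.

Take $s$ so large that $C_0\kappa\le1/2$. Then $\mu_j$ converges in total variation to a measure $\mu$ of total mass zero, and
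$$\|\mu\|\ge\|\mu_{j_0}\|\prod_j(1-2^{-m_j})>0.$$

*Passage to fuzzy numbers.* Every point $y$ in the support of the correction made in $E_j$ lies within $4\varepsilon_j$ of some $g\in\mathcal C$. Telescoping through the projections of $g$ on $E_1,\dots,E_j$, the first two estimates above bound $\|y\|_{C^1}$ uniformly in $j$. So $\mu$ is carried by a $C^1$ ball of some radius $M\ge1$. By (10), its potential vanishes on $\mathcal C$.

Put $\eta=1/M$. For $\|y\|_{C^1}\le M$, the function $2-\alpha+\eta y$ is non-negative and non-increasing in $\alpha$, so it is the support function of a fuzzy number. The images of the normalized measures $\mu^+$ and $\mu^-$ under this map are the required distributions.

*The case $s=1$.* We may assume $\eta\le1$. Let $O$ be the open ball of radius $\eta$ about $s_{A^\circ}$ in the Lipschitz norm. By uniform approximation, equality of the depths on $\mathcal J_{1,\eta}$ extends to $O$. Every point of $O$ is inner, and remote points are dense by Lemma 6.1 with $n=\ell=1$. Proposition 6.5 shows that the distributions coincide. ∎

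## 7. Concluding remarks

Among the depths of [8], projection depth is the one which satisfies all the axioms, but it cannot see the dependence between levels or directions. The depths $D_r$ and $D_r^\theta$, for $r>1$ and $\theta>0$, retain the whole distribution in their ordering but are not affine invariant. Theorem 4.2 shows that the two advantages can be combined.

Three questions remain open.

1. We have not settled the case in which only planar crisp sets are ranked and $r\neq2$. The positivity used in Section 6.6 is lost under the nonlinear map $f\mapsto f^*$.
2. Theorem 3.6 shows that there is a critical smoothness but does not locate it. The entropy calculation suggests that identification fails for every $s>1$.
3. Our results concern population distributions. They do not quantify the power of rank tests based on Corollary 3.4.
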